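\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Aud}{\mathsf{Audit}}
\newcommand{\ED}{\mathsf{ED}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\dir}{\mathsf{dir}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\maj}{\mathsf{maj}}

\begin{document}
\title{When Do Arbitrary Price Queries Beat Comparisons?}
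\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Who trades with whom in a call auction depends on the limit prices only through their relative order. Lower bounds for such order-invariant problems are usually proved for algorithms that compare prices. One would like them to survive when the algorithm may evaluate arbitrary predicates of two, or more generally $r$, prices. Moran, Snir and Manber (1985) showed by Ramsey's theorem that they do survive if the range of prices is large enough. We determine how large it must be, for deterministic decision trees and every fixed $r\ge2$.

Let $T_r(L)$ be a tower of $r$ twos with $L$ on top. A tree of depth $d$ that is correct for $n$ prices from a range of size $T_r(d+\log(nd)+O(1))$ can be replaced by $O(d)$ comparisons. Conversely, for every $L=o(n)$ we construct an order-invariant Boolean function, defined on all inputs including those with ties, that takes $O(n)$ queries on a range of size $T_r(L)$ but requires $\Omega(n\log(n/L))$ comparisons. Thus the tower cannot be removed from the theorem of Moran, Snir and Manber, and its height is exactly $r$. For binary queries the threshold is doubly exponential. In contrast, element distinctness requires $\Omega(n\log n)$ queries of any fixed arity already on a range of size $n$.
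\end{abstract}

\paragraph{Key words:} Call Auctions, Binary Query Model, Decision Trees, Ramsey Theory, Element Distinctness.

\section{Introduction}
An exchange receives $n$ trade requests whose limit prices are integers between $1$ and $m$, and it has to decide which requests to match. Once the sides, quantities and timestamps of the requests are fixed, the answer depends only on how the prices are ordered. We call problems with this property {\it order-invariant}. Sorting, selection and element distinctness are other examples.

Garg and Sarswat~\cite{GS24} studied the complexity of call auctions under two ways of accessing the prices.
\begin{description}
\item[Comparisons:] The algorithm names two prices and learns how they compare.
\item[Binary queries:] The algorithm names two prices and any predicate on pairs of numbers, and learns whether the predicate holds.
\end{description}
For maximum volume matching they proved a lower bound of $\Omega(n\log n)$ comparisons, and a weaker one of $\Omega(n\sqrt{\log n})$ binary queries. The second model matters because real prices are integers, and a program can do much more with two integers than compare them. The following example shows that this extra power can help with an order-invariant problem.

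\begin{description}
\item[Example:] The input consists of the endpoints of $\sqrt n$ disjoint price bands, followed by $n$ limit prices. We must decide whether every limit price lies in a band. A comparison algorithm that accepts has to know the band of each price, so it needs $\Omega(n\log n)$ comparisons. With binary queries we can read the endpoints bit by bit, and then ask of each limit price whether it lies in the union of the bands. This takes $O(\sqrt n\log m+n)$ queries.
\end{description}

This trick stops working when the prices are too long to be read. At the other extreme, Moran, Snir and Manber~\cite{MSM85} proved that no trick works once $m$ exceeds a certain Ramsey number. Their theorem is the standard reason for regarding comparison lower bounds as independent of the type of query, but the range that it requires is enormous. This leads to the question we address.
\begin{description}
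\item\textbf{How large must the price range be before arbitrary queries are no better than comparisons?}
\end{description}

It turns out that the enormous range is not an artifact of the proof. For binary queries, our answer is as follows. All algorithms in this paper are deterministic, we count only their queries, and prices may be tied.

\begin{theorem}\label{thm:baby1}
For every fixed $0<\varepsilon<1$, there is an order-invariant Boolean function of $n$ prices that requires $\Omega(n\log n)$ comparisons, but can be computed with $O(n)$ binary queries whenever $m\le 2^{2^{n^{1-\varepsilon}}}$.
\end{theorem}

\begin{theorem}\label{thm:baby2}
If $n$ is large enough and $m\ge 2^{2^{3n\log n}}$, then every order-invariant problem on $n$ prices that can be solved with $d$ binary queries can be solved with $d$ three-way comparisons.
\end{theorem}

The algorithm of Theorem~\ref{thm:baby1} therefore wins even though each price may have $2^{n^{1-\varepsilon}}$ bits and it learns only $O(n)$ bits in total. More generally, every additional price that a query may inspect raises the threshold by exactly one exponential. We set up some notation before stating this.

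\subsection{Preliminaries}
We write $[m]=\{1,\ldots,m\}$. Logarithms are to base $2$. The tower function is given by $T_0(L)=L$ and $T_{j+1}(L)=2^{T_j(L)}$. The arity $r\ge2$ is fixed throughout, and constants hidden by asymptotic notation may depend on it.

\begin{definition}[order type, order-invariant problem]
Vectors $x,y\in\N^n$ have the same {\bf order type} if $x_i\le x_j\iff y_i\le y_j$ for all $i,j$. An {\bf order-invariant problem} $\cP$ assigns to each $x\in\N^n$ a nonempty set of acceptable outputs that depends only on the order type of $x$. It is a {\bf Boolean function} if every input has exactly one acceptable output, which is $0$ or $1$.
\end{definition}

Promise problems are included: on an input that violates the promise, every output is acceptable.

\begin{description}
\item[The comparison model:] An algorithm is a decision tree. Each internal node compares two input prices and branches on $<$, $=$ or $>$, and each leaf carries an output. We write $C(\cP)$ for the least depth of a tree that solves $\cP$ on all of $\N^n$.

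\item[The $r$-ary query model:] Each internal node carries indices $i_1,\ldots,i_r$, not necessarily distinct, and an arbitrary function $g:[m]^r\to\{0,1\}$. It branches on $g(x_{i_1},\ldots,x_{i_r})$. We write $D_{r,m}(\cP)$ for the least depth of a tree that solves $\cP$ on $[m]^n$. The case $r=2$ is the binary query model.
\end{description}

\begin{remark}\label{rem:trivial}
Sorting reveals the order type, and two queries simulate a comparison. Hence $D_{r,m}(\cP)\le 2C(\cP)\le 2n\lceil\log n\rceil$. In particular, the gap in Theorem~\ref{thm:baby1} is the largest possible for a problem that takes $\Theta(n)$ queries.
\end{remark}

Our main results use one external theorem.

\begin{theorem}[Erd\H{o}s and Rado~\cite{ER52}]\label{thm:ER}
For every $r\ge2$ there is a constant $a_r$ such that the following holds for all $q\ge2$ and $t\ge r$. If $m\ge T_{r-1}(a_r\,t\,q\log q)$, then every colouring of the $r$-element subsets of $[m]$ with $q$ colours has a set of $t$ numbers all of whose $r$-element subsets have the same colour.
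\end{theorem}

\subsection{Results, techniques, and discussion}
The following was known about these models.
\begin{itemize}
\item Moran, Snir and Manber~\cite{MSM85} proved that, on a sufficiently large range, the queries of a tree for an order-invariant problem can be replaced by queries that depend only on relative order. Consequently $D_{r,m}(\cP)=\Theta(C(\cP))$ for large $m$. The argument passes to a subset of $[m]$ on which all queries in the tree are homogeneous. A tree of depth $d$ can contain $2^d-1$ queries, so doing this with Theorem~\ref{thm:ER} takes a range of size $T_{r+1}(O(d+\log n))$.
\item For element distinctness with $m=n$, Boppana~\cite{B94} proved a lower bound of $\Omega(n\sqrt{\log n})$ binary queries.
\item Garg and Sarswat~\cite{GS24} reduced element distinctness with $m=n$ to computing the maximum volume of a matching, and so obtained the bounds quoted above.
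\end{itemize}
We know of no earlier result showing that the general theorem needs more than the singly exponential range suggested by the band example. Our main result is that it needs a tower.

\begin{theorem}[Result 1]\label{thm:sep}
For every $r\ge2$ there is a constant $c_r$ with the following property. For all positive integers $n$ and $L$ with $n/L\ge c_r$, there is an order-invariant Boolean function $F:\N^n\to\{0,1\}$ such that
\[
C(F)\ \ge\ \frac{n\log(n/L)}{c_r}
\qquad\text{and}\qquad
D_{r,m}(F)\ \le\ c_r\,n\quad\text{for all } m\le T_r(L).
\]
\end{theorem}

The function is explicit, although it is built for the purpose and is not an existing auction rule. Our second result lowers the sufficient range by one exponential, so that it matches.

\begin{theorem}[Result 2]\label{thm:transfer}
For every $r\ge2$ there is a constant $b_r$ with the following property. Let $\cP$ be an order-invariant problem on $n$ prices, let $d\ge1$, and let $m\ge T_r(d+\log(nd)+b_r)$. If $D_{r,m}(\cP)\le d$, then $C(\cP)\le\binom r2 d$.
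\end{theorem}

For trees of linear depth, the two results locate both the height of the tower and the number on top of it.

\begin{corollary}\label{cor:threshold}
Fix $r\ge2$, and let $m=T_r(L)$ for a positive integer $L=L(n)$.
\begin{itemize}
\item[(a)] If $L=o(n)$, some order-invariant Boolean function takes $O(n)$ $r$-ary queries but $\omega(n)$ comparisons. If $L\le n^{1-\Omega(1)}$, it takes $\Omega(n\log n)$ comparisons.
\item[(b)] If $L=\omega(n)$, every order-invariant problem that takes $O(n)$ $r$-ary queries takes $O(n)$ comparisons.
\item[(c)] If $L\ge3n\log n$ and $n$ is large, then $C(\cP)/\binom r2\le D_{r,m}(\cP)\le2C(\cP)$ for every order-invariant problem $\cP$.
\end{itemize}
\end{corollary}

Parts (a) and (b) are immediate. For (c), apply Theorem~\ref{thm:transfer} with $d=D_{r,m}(\cP)$, which is at most $2n\lceil\log n\rceil$ by Remark~\ref{rem:trivial}. (If $d=0$ then $C(\cP)=0$, since every order type occurs in $[m]^n$.) The same arguments with $r=2$ give Theorems~\ref{thm:baby1} and~\ref{thm:baby2}.

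In particular, a single function has $r$-ary query complexity $O(n)$ for all $m\le T_r(n^{1-\varepsilon})$ and $\Omega(n\log n)$ for all $m\ge T_r(3n\log n)$. So some lower bounds in this model become true only on a range of Ramsey size, and no change of proof technique can bring them to a smaller one.

The proof of Theorem~\ref{thm:sep} has two steps. First we design a promise problem about a list of $r$-tuples of prices. The list either equals a known multiset or has been altered in a few places. Comparisons must locate many of the tuples to tell which is the case. Arbitrary queries can instead compute a checksum with two bits per tuple. A checksum that is guaranteed to notice the alteration is obtained from deterministic coin tossing~\cite{CV86}, and finding it costs a number of queries proportional to the $r$-fold logarithm of $m$.

The second step removes the promise. Checking the promise is as expensive as solving the problem by comparisons. We therefore combine many instances by a function whose domain splits into disjoint subcubes, each fixing few coordinates. The checksums, though unverified, single out the only subcube that could certify the answer $1$. Only the instances fixed by that subcube need to be checked.

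For Theorem~\ref{thm:transfer}, we never choose a homogeneous set in advance. We keep a family of $r$-element sets and track how many colours are needed to destroy all its large cliques. Each query reduces this number by at most a factor of two.

Theorem~\ref{thm:sep} shows that on a realistic range, lower bounds cannot be imported wholesale from the comparison model. Individual problems may still admit a direct argument. We give a short one for the element distinctness function $\ED_n$, which asks whether $n$ prices are pairwise distinct.

\begin{theorem}[Result 3]\label{thm:ED}
For every fixed $r\ge2$, we have $D_{r,n}(\ED_n)=\Omega(n\log n)$.
\end{theorem}

This is optimal by Remark~\ref{rem:trivial}, and it can be used in place of Boppana's bound in the reduction of~\cite{GS24}.

\subsection{Other related work}
Ramsey arguments that force an algorithm to be order-based go back to Yao's work on table search~\cite{Y81}. The size of the domain in that problem was studied by Fiat and Naor~\cite{FN93}. Edmonds~\cite{E97} removed Ramsey's theorem from a specific lower bound for parallel machines, with a large saving in domain size.

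Towers are known to be unavoidable in two other settings. In distributed computing, identifiers help to break symmetry unless they come from a tower-size set~\cite{CV86,L92,NS95}. In online ordinal problems, Gravin, Sun and Tang~\cite{GST23} showed that tower-size values can be needed before their magnitudes become useless. The algorithms there are limited by locality or by irrevocable decisions. A decision tree has neither limitation: it may choose its queries from the whole input, and it can use the indices of the prices to break symmetry.

\vspace{0.4cm}\noindent\textbf{Organization of the paper.} Section~\ref{sec:transfer} proves Theorem~\ref{thm:transfer}, Section~\ref{sec:sep} proves Theorem~\ref{thm:sep}, and Section~\ref{sec:ED} proves Theorem~\ref{thm:ED}. These sections can be read independently. Section~\ref{sec:concl} lists some open questions.

\section{Simulating queries by comparisons}\label{sec:transfer}

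Let $\cH$ be a family of $r$-element subsets of $[m]$. A {\it clique} of $\cH$ is a set of $n+r$ numbers all of whose $r$-element subsets belong to $\cH$. Let $\rho(\cH)$ be the least number of clique-free families whose union is $\cH$. This is finite, because a family with one member is clique-free. Clearly,
\begin{equation}\label{eq:subadd}
\rho(\cH_0\cup\cH_1)\le\rho(\cH_0)+\rho(\cH_1),
\end{equation}
and $\cH$ has a clique whenever $\rho(\cH)>1$.

Let $\tau$ be the order type of an $r$-tuple with $t$ distinct values, and let $S$ be an $r$-element set. We write $S^\tau$ for the $r$-tuple of type $\tau$ whose values are the $t$ smallest elements of $S$.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
For a suitable $b_r$, we have
\[
m\ \ge\ T_r\bigl(d+\log(nd)+b_r\bigr)\ \ge\ T_{r-1}\bigl(a_r(n+r)\,2^d d\bigr).
\]
By Theorem~\ref{thm:ER}, the family of all $r$-element subsets of $[m]$ has $\rho>2^d$. Take an $r$-ary query tree of depth at most $d$ that solves $\cP$ on $[m]^n$. On an input $x\in\N^n$, we run Algorithm~\ref{alg:sim}.

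\begin{algorithm}[ht]
\caption{Simulation by comparisons}\label{alg:sim}
\begin{algorithmic}
\State $\cH\gets$ all $r$-element subsets of $[m]$; \ $v\gets$ the root
\While{$v$ is not a leaf}
\State Let $g(x_{i_1},\ldots,x_{i_r})$ be the query at $v$
\State Find the order type $\tau$ of $(x_{i_1},\ldots,x_{i_r})$ by comparisons
\State $\cH_\beta\gets\{S\in\cH \mid g(S^\tau)=\beta\}$ for $\beta=0,1$
\State Choose $\beta$ so that $\rho(\cH_\beta)$ is largest
\State $\cH\gets\cH_\beta$; \ $v\gets$ the child of $v$ for the answer $\beta$
\EndWhile
\State \Return the output at $v$
\end{algorithmic}
\end{algorithm}

It makes at most $\binom r2d$ comparisons and has no other access to $x$. By~\eqref{eq:subadd}, each iteration reduces $\rho(\cH)$ by at most a factor of two. Hence the final family has $\rho(\cH)>1$, and so it has a clique $Q$.

Choose $y$ with the same order type as $x$ and with all its values among the $n$ smallest elements of $Q$. We show that $y$ follows the simulated path. Consider a node on this path, with query $g$, indices $i_1,\ldots,i_r$, type $\tau$ and chosen answer $\beta$. Suppose that $(y_{i_1},\ldots,y_{i_r})$ has $t$ distinct values. Let $S$ consist of these values and the $r-t$ largest elements of $Q$. Then $S^\tau=(y_{i_1},\ldots,y_{i_r})$. Since $S\subseteq Q$, the set $S$ survives to the final family, and therefore $g(S^\tau)=\beta$.

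The returned output is thus acceptable for $y$. By order-invariance, it is acceptable for $x$.
\end{proof}

\section{Beating comparisons on a tower-size range}\label{sec:sep}

We now prove Theorem~\ref{thm:sep}. We define a promise problem, analyze it in the two models, and then turn it into a Boolean function.

\subsection{The audit problem}
Let $k\ge1$ be an integer, let $K=2^k$ and $s=k+2$, and let $M\ge Ks^2$ be an integer. An input consists of $K$ {\it ladders}, each a list of $s+r-1$ prices, and $KM$ {\it tickets}, each a list of $r$ prices. The total number of prices is
\[
N=K(s+r-1)+rKM\le 2rKM.
\]
The {\it windows} of a ladder $(p_1,\ldots,p_{s+r-1})$ are the $s$ tuples $W_a=(p_a,\ldots,p_{a+r-1})$ for $a\in[s]$.

\begin{definition}[clean, tampered, status]
An input is {\bf well-formed} if every ladder is strictly increasing and lies entirely below the next ladder. A well-formed input is {\bf clean} if its tickets are, in some order, $M$ copies of the first window of each ladder. It is {\bf tampered} if it arises from a clean input by choosing one ladder and replacing $s-1$ copies of its window $W_1$ by its windows $W_2,\ldots,W_s$.

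The {\bf status} of an input is $0$ if it is clean, $1$ if it is tampered, and $\bot$ otherwise. The problem $\Aud$ is to output the status, under the promise that it is not $\bot$.
\end{definition}

The status depends only on the order type of the input.

\begin{lemma}\label{lem:status}
The status of an arbitrary input can be found with $O(Nk)$ comparisons.
\end{lemma}
\begin{proof}
Compare consecutive ladder prices to check that the input is well-formed. If it is, use binary search among the $K(s+r-1)$ ladder prices to find which of them, if any, equals each ticket price. These results determine the status.
\end{proof}

\subsection{Comparisons need a logarithmic factor}
The next proof uses an adversary that pushes items down a binary tree, in the style of~\cite{AK81,BGLY81}.

\begin{lemma}\label{lem:lower}
$C(\Aud)\ge KMk/8$.
\end{lemma}
\begin{proof}
Fix well-formed ladders. Take a complete binary tree of height $k$, and identify its leaves, from left to right, with the ladders. An {\it object} is a ticket or a single ladder price. The adversary keeps every object at a node. Ladder prices stay at their own leaves, and tickets start at the root. A ticket at an internal node is committed to be some window of some ladder below that node. A ticket at a leaf is committed to be the first window of that ladder.

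The {\it capacity} of a node is $M$ times the number of leaves in its subtree. A node is {\it full} if its subtree holds that many tickets. A {\it move} takes a ticket from an internal node to a child that is not full. Moves never cause a capacity to be exceeded. It follows that a ticket at an internal node can always move, because it counts towards the capacity of that node. We call a move {\it forced} if the other child is full, and {\it chosen} otherwise.

A comparison within one ticket is answered as for an increasing tuple. Suppose a comparison involves two different objects. As long as the node of one is an ancestor of, or equal to, the node of the other, and they are not at the same leaf, the adversary moves the higher object (either one, if they share a node). That object is a ticket at an internal node. If the move is not forced, it goes to a child whose subtree does not contain the other object. When this process ends, either the two objects lie in disjoint subtrees, or they lie at the same leaf. In both cases the commitments determine the answer.

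Each comparison causes at most two chosen moves. Indeed, a chosen move from a proper ancestor ends the process. A chosen move from a shared node is followed by a move of the other ticket to the other child, which ends the process too.

Next, there are no more forced moves than chosen moves. To see this, fix a node whose children have capacity $c$ each. A move out of it can be forced only after a child has become full. By the first time this happens, at least $c$ chosen moves out of the node have been made, and at most $c$ further moves out of it are possible. Altogether, $t$ comparisons cause at most $4t$ moves.

Suppose that the algorithm stops after fewer than $KMk/8$ comparisons. A ticket needs $k$ moves to reach a leaf, so fewer than $KM/2$ tickets are at leaves. Hence some leaf $\lambda$ holds fewer than $M/2$ tickets. Now move all remaining tickets down to leaves, without yet committing them to particular windows. Every leaf ends with exactly $M$ tickets, so $\lambda$ receives more than $M/2\ge s$ new ones.

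If each ticket is made the first window of its ladder, we get a clean input. If instead $s-1$ of the new tickets at $\lambda$ are made the other windows of that ladder, we get a tampered input. Both inputs respect all commitments, so both are consistent with every answer given. The algorithm errs on one of them.
\end{proof}

\subsection{Useful labels}
For distinct nonnegative integers $u$ and $v$, let $\delta(u,v)$ be the most significant position in which their binary expansions differ, with positions numbered from $0$. Let $[u<v]$ be $1$ if $u<v$ and $0$ otherwise.

\begin{lemma}\label{lem:delta}
\leavevmode
\begin{itemize}
\item[(a)] If $u\ne v$, $v\ne w$ and $\delta(u,v)=\delta(v,w)$, then $[u<v]\ne[v<w]$.
\item[(b)] If $u_1,\ldots,u_t$ is strictly monotone and $t\ge2$, then $\delta(u_1,u_t)=\max_{j<t}\delta(u_j,u_{j+1})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), look at the bit of $v$ in the common position. If it is $1$, then $v$ exceeds both $u$ and $w$. If it is $0$, then $v$ is less than both. For (b), let $e$ be the maximum. All terms agree above position $e$, so their bits in position $e$ form a monotone sequence. That sequence is not constant, so its first and last terms differ.
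\end{proof}

We label increasing tuples by the colour reduction of Cole and Vishkin~\cite{CV86}, which is closely related to the colourings of shift graphs by Erd\H{o}s and Hajnal~\cite{EH68}. Let $\ell_1(x)=x-1$. For $x_1<\cdots<x_{j+1}$, let
\[
\ell_{j+1}(x_1,\ldots,x_{j+1})=2\delta(u,v)+[u<v],
\quad\text{where } u=\ell_j(x_1,\ldots,x_j),\ \ v=\ell_j(x_2,\ldots,x_{j+1}).
\]

\begin{lemma}\label{lem:labels}
In this definition $u\ne v$, so the labels are well defined. If $L$ is a positive integer and $m\le T_r(L)$, then $\ell_r<2^{L+2}$ on all increasing tuples from $[m]$.
\end{lemma}
\begin{proof}
The first statement is clear for $j=1$. Suppose it holds for $j$, and let $u,v,w$ be the $\ell_j$-labels of the three consecutive $j$-tuples in an increasing $(j+2)$-tuple. Then $u\ne v$ and $v\ne w$. By Lemma~\ref{lem:delta}(a), $2\delta(u,v)+[u<v]\ne2\delta(v,w)+[v<w]$, which is the statement for $j+1$.

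For the second statement, we show that $\ell_j<4T_{r-j+1}(L)$ for $1\le j\le r$. This holds for $j=1$. If it holds for some $j<r$, then $\ell_j$ has at most $T_{r-j}(L)+2$ bits. Hence $\ell_{j+1}\le2T_{r-j}(L)+3<4T_{r-j}(L)$, as $T_{r-j}(L)\ge2$.
\end{proof}

For an increasing tuple $W=(x_1,\ldots,x_r)$, define $\head(W)=\ell_{r-1}(x_1,\ldots,x_{r-1})$, and write
\[
\ell_r(W)=2\,\pos(W)+\dir(W),\qquad \dir(W)\in\{0,1\}.
\]
On tuples that are not increasing, we set all these quantities to $0$. The number $\head(W)$ may have about $2^L$ bits, far too many to read. The label $\ell_r(W)$ is short, and it will tell us which of those bits matter.

\subsection{Auditing with few queries}
Algorithm~\ref{alg:audit} first examines the ladders to choose a colouring $\chi$ of all $r$-tuples with four colours. It then counts the tickets of each colour. Keeping only the distinguishing bit positions of a number is a device from integer data structures~\cite{AFK84}.

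\begin{algorithm}[ht]
\caption{Solving $\Aud$ with $r$-ary queries}\label{alg:audit}
\begin{algorithmic}[1]
\State Query the $L+2$ bits of $\ell_r(W)$ for every window $W$ of every ladder.\label{ln:labels}
\State Let $\Delta$ be the set of all values $\pos(W)$ found. For any $r$-tuple $V$, let $\sig(V)\in\{0,1\}^\Delta$ consist of the bits of $\head(V)$ in the positions of $\Delta$.
\State Query $\sig(W)$ for every window $W$ of every ladder.\label{ln:sig}
\State Call a ladder {\it straight} if $\dir$ is constant on its windows. Choose $\gamma:\{0,1\}^\Delta\to\{0,1\}$ so that $\gamma(\sig(\cdot))$ is nonconstant on the windows of every straight ladder. If there is no such $\gamma$, return $0$.\label{ln:gamma}
\State Query the colour $\chi(V)=\bigl(\dir(V),\gamma(\sig(V))\bigr)$ of every ticket $V$.\label{ln:colour}
\State Return $0$ if, for each colour, the number of tickets of that colour is $M$ times the number of first windows of that colour. Otherwise return $1$.
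\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
Let $L$ be a positive integer and $m\le T_r(L)$. On every input in $[m]^N$, Algorithm~\ref{alg:audit} returns a bit after at most $3KsL+3KM$ $r$-ary queries. If the status is not $\bot$, this bit is the status.
\end{lemma}
\begin{proof}
Once the earlier answers are fixed, each queried bit is a function of the $r$ prices of one window or one ticket. It is therefore a legal query. There are $Ks$ windows, and $|\Delta|\le Ks$. Lines~\ref{ln:labels}, \ref{ln:sig} and~\ref{ln:colour} make at most $Ks(L+2)$, $(Ks)^2$ and $2KM$ queries, respectively. Since $(Ks)^2\le KM$, the stated bound follows. The colours of the windows are known from lines~\ref{ln:labels} and~\ref{ln:sig}.

Now suppose that the input is clean or tampered. We first show that line~\ref{ln:gamma} succeeds. Take a straight ladder $(p_1,\ldots,p_{s+r-1})$, and put $u_a=\ell_{r-1}(p_a,\ldots,p_{a+r-2})$ for $a\in[s+1]$. Its windows satisfy
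\[
\head(W_a)=u_a,\qquad \pos(W_a)=\delta(u_a,u_{a+1}),\qquad \dir(W_a)=[u_a<u_{a+1}].
\]
Consecutive terms $u_a$ are distinct and $\dir$ is constant, so the sequence $(u_a)$ is strictly monotone. By Lemma~\ref{lem:delta}(b), any two of its terms differ in a position of $\Delta$. Hence $\sig(W_1),\ldots,\sig(W_s)$ are distinct. A uniformly random $\gamma$ is constant on them with probability $2^{1-s}=1/(2K)$. By a union bound over the ladders, a suitable $\gamma$ exists.

It follows that $\chi$ is nonconstant on the windows of every ladder. On a straight ladder its second bit varies, and on any other ladder its first bit varies.

A clean input passes the final test by definition. In a tampered input, $s-1$ tickets of colour $\chi(W_1)$ have been replaced by $W_2,\ldots,W_s$, at least one of which has a different colour. So the number of tickets of colour $\chi(W_1)$ is too small, and the algorithm returns $1$.
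\end{proof}

\subsection{Removing the promise}
We combine instances of $\Aud$ using the recursive four-input majority function. Savick\'y~\cite{S02} used this function to separate decision trees from subcube partitions; see also~\cite{KRS15}. Turning a promise problem into a total function by means of short certificates is in the spirit of the cheat sheets of~\cite{ABK16}. We prove the properties that we need.

Let $\maj(z_1,z_2,z_3,z_4)$ be $1$ if $2z_1+z_2+z_3+z_4\ge3$, and $0$ otherwise. Define $\varphi_h$ on $4^h$ bits recursively: $\varphi_0(z)=z$, and $\varphi_{h+1}$ applies $\maj$ to the values of $\varphi_h$ on the four quarters of its input.

\begin{lemma}\label{lem:cells}
The cube $\{0,1\}^{4^h}$ can be partitioned into subcubes, which we call cells, such that each cell fixes $3^h$ coordinates and $\varphi_h$ is constant on each cell.
\end{lemma}
\begin{proof}
The case $h=0$ is trivial. The eight patterns
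\[
{*}111,\quad 110{*},\quad 1{*}10,\quad 10{*}1,\qquad\qquad {*}000,\quad 001{*},\quad 0{*}01,\quad 01{*}0
\]
partition $\{0,1\}^4$. The function $\maj$ equals $1$ on the first four and $0$ on the others. To form a cell for $h+1$, choose a pattern. For each of its three fixed positions, choose a cell of the corresponding quarter on which $\varphi_h$ has the prescribed value. Leave the remaining quarter free. A point of the cube determines the four values of $\varphi_h$, hence the pattern, and hence the three smaller cells. So it lies in exactly one cell.
\end{proof}

Let $\Aud_h$ be the following promise problem. The input consists of $4^h$ inputs to $\Aud$, called {\it blocks}, none of which has status $\bot$. The output is $\varphi_h$ applied to their statuses.

\begin{lemma}\label{lem:compose}
$C(\Aud_h)\ge4^h\,C(\Aud)$.
\end{lemma}
\begin{proof}
First, an adversary can reveal any three adaptively requested inputs of $\maj$ without determining its value. It answers the first request with $1$. Up to symmetry, what remains is $z_2\vee z_3\vee z_4$ or $z_1\vee(z_3\wedge z_4)$. In the first case it answers $0$ twice. In the second case it answers the next request with $0$ for $z_1$, and with $1$ for $z_3$ or $z_4$. This leaves an AND or an OR of two variables, which one more answer can leave undetermined.

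It suffices to show that $C(\Aud_{h+1})\ge4c$, where $c=C(\Aud_h)\ge1$. For any set of inputs, every comparison has an outcome that lowers the complexity of the problem on that set by at most one. So an adversary for $\Aud_h$ can answer $c-1$ comparisons while keeping both outputs possible.

Run one such adversary on each quarter of $\Aud_{h+1}$. Place each quarter entirely below the next, which settles all comparisons between quarters and does not restrict the order type within a quarter. When a quarter receives its $c$-th internal comparison, ask the adversary for $\maj$ for the value of that quarter. Fix an input for the quarter that has this value and is consistent with the earlier answers, and answer according to it from then on.

After fewer than $4c$ comparisons, at most three quarters have been fixed. The others can still take either value, independently of each other. Hence the output is not yet determined.
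\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $K=2^k$ be the largest power of two with $K^3\le n/L$, and let $s=k+2$. Let $h$ be the least nonnegative integer with $(4/3)^h\ge k$. Put
\[
G=4^h,\qquad M=\left\lfloor\frac{n}{2rGK}\right\rfloor .
\]
Since $(4/3)^5>4$, we have $G\le4k^5$. Also $n\ge K^3$. If $n/L$ is large enough in terms of $r$, it follows that
\[
M\ge Ks^2,\qquad Gs\le K,\qquad GKM\ge \frac n{4r},\qquad k\ge\tfrac14\log(n/L).
\]
Moreover $GN\le2rGKM\le n$. Divide the first $GN$ prices into $G$ blocks, and ignore the other prices.

\medskip\noindent\textbf{The function.} Say that a cell of Lemma~\ref{lem:cells} is {\it confirmed} if, for every coordinate $i$ that it fixes, the status of block $i$ is the bit to which it is fixed. Define $F(x)=1$ if some cell on which $\varphi_h=1$ is confirmed, and $F(x)=0$ otherwise. This is an order-invariant Boolean function on all of $\N^n$.

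\medskip\noindent\textbf{Comparisons.} If no block has status $\bot$, the only confirmed cell is the one that contains the vector of statuses. So any algorithm for $F$ solves $\Aud_h$. By Lemmas~\ref{lem:lower} and~\ref{lem:compose},
\[
C(F)\ \ge\ \frac{GKMk}{8}\ \ge\ \frac{n\log(n/L)}{128\,r}.
\]

\medskip\noindent\textbf{Queries.} Let $m\le T_r(L)$. Run Algorithm~\ref{alg:audit} on every block, and let $z\in\{0,1\}^G$ be the vector of results. By Lemma~\ref{lem:upper}, the number of queries is at most
\[
3GKsL+3GKM\ \le\ 3K^2L+3n\ \le\ 6n .
\]
The bit $z_i$ equals the status of block $i$ unless that status is $\bot$. Therefore every confirmed cell contains $z$. The cells are disjoint, so the only cell that can be confirmed is the one containing $z$.

If $\varphi_h(z)=0$, output $0$. Otherwise, use Lemma~\ref{lem:status} to find the statuses of the $3^h$ blocks fixed by that cell, and output $1$ exactly when the cell is confirmed. Since $3^hk\le G$, this last step takes $O(3^hNk)=O(GN)=O(n)$ queries.
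\end{proof}

\section{Element distinctness on a small range}\label{sec:ED}

The idea is that a small random set of positions is unlikely to contain two that are ever queried together. On such a set the tree behaves as if its queries were unary, and a standard cut-and-paste argument applies.

\begin{proof}[Proof of Theorem~\ref{thm:ED}]
Take an $r$-ary query tree of depth $d$ that accepts exactly the permutations in $[n]^n$. We may assume that $n$ is large and that $d\le n\log n$. Let $t=\lfloor n^{1/3}\rfloor$ and $w=4drt/n$.

Choose a permutation $x$ and a $t$-element set $I\subseteq[n]$, uniformly and independently. Call $(x,I)$ {\it good} if, on the path followed by $x$,
\begin{itemize}
\item[(i)] no query involves two different indices of $I$, and
\item[(ii)] at most $w$ queries involve an index of $I$.
\end{itemize}
For every fixed $x$, condition (i) fails with probability at most $d\binom r2t^2/n^2\le1/4$. The expected number of queries that involve an index of $I$ is at most $drt/n$. By Markov's inequality, (ii) fails with probability at most $1/4$. Hence $(x,I)$ is good with probability at least $1/2$. We can therefore fix $I$ and the values outside $I$ so that at least half of the $t!$ completions to a permutation are good.

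\begin{claim}
Different good completions reach different leaves.
\end{claim}

Suppose that good completions $x\ne x'$ reach the same leaf. Pick $i\in I$ with $x_i\ne x'_i$, and let $y$ be $x$ with its $i$-th value changed to $x'_i$. Consider a query on the common path. If it does not involve $i$, it has the same arguments on $y$ as on $x$. If it involves $i$, then by (i) it has the same arguments on $y$ as on $x'$. So $y$ reaches the same accepting leaf. But $y$ differs from a permutation in exactly one position, so it is not a permutation. This proves the claim.

Queries that involve no index of $I$ now have fixed answers. Bypassing them leaves a binary tree in which, by (ii) and the claim, at least $t!/2$ leaves have depth at most $w$. Thus $2^w\ge t!/2$, and
\[
d\ \ge\ \frac{n}{4r}\cdot\frac{\log(t!/2)}{t}\ =\ \Omega(n\log n).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
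For deterministic decision trees of linear depth, arbitrary $r$-ary queries can outperform comparisons by an unbounded factor when the $r$-fold logarithm of the price range is $o(n)$, and they cannot when it is $\omega(n)$. In particular, the two models used for call auctions in~\cite{GS24} are inequivalent even for prices with $2^{n^{1-\varepsilon}}$ bits. Several questions remain.
\begin{itemize}
\item On a range of size $T_r(L)$ with $L=o(n)$, our function gains a factor of $\Omega(\log(n/L))$. This is optimal for problems that take $\Theta(n)$ queries when $L\le n^{1-\Omega(1)}$. Is it also optimal when $L=n^{1-o(1)}$?
\item The audit problem relies on tied prices. Is the threshold the same if all prices are promised to be distinct?
\item Is there a matching rule used by exchanges for which binary queries on a polynomial range are asymptotically better than comparisons?
\end{itemize}

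\end{document}
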